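\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}

\begin{document}
\title{Short Proofs of Three Theorems on the Strong Data Processing Constant for R\'enyi Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strong data processing constant $\eta_\alpha(\mu,K)$ measures how much a channel $K$ shrinks the R\'enyi divergence of order $\alpha$ from a distribution $\mu$. Jin, Esposito and Gastpar proved three theorems about it for $1<\alpha<\infty$. First, it is at least the $\chi^2$ constant. Second, on finite alphabets with $\mu$ and $\mu K$ strictly positive, it obeys an explicit lower bound. Third, in the same finite setting, $\eta_2$ can be computed on the boundary of the simplex, provided the $\chi^2$ constant is below one. We prove each theorem in a few lines. For the first, we reduce the classical perturbation argument to comparing one coefficient of a binomial series, on arbitrary alphabets. The second follows by evaluating the first at a single distribution. The third, previously obtained from optimality conditions, takes one use of the concavity of $x^r$, $0\le r\le1$, and does not need the proviso.
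\end{abstract}

\section{Introduction}

Sending two distributions $\nu$ and $\mu$ through the same channel $K$ cannot make them easier to tell apart. For the usual divergences $D$, this is expressed by the data processing inequality
\begin{equation}
    D(\nu K\|\mu K)\le D(\nu\|\mu).
\end{equation}
A strong data processing inequality (SDPI) places a factor smaller than one on the right. The best factors are
\begin{align}
    \eta_D(\mu,K)&:=\sup_{\nu:\,0<D(\nu\|\mu)<\infty}
    \frac{D(\nu K\|\mu K)}{D(\nu\|\mu)},\label{eq:def}\\
    \eta_D(K)&:=\sup_\mu\eta_D(\mu,K).
\end{align}
For relative entropy, their study goes back to Ahlswede and G\'acs~\cite{AG}. Among smooth $\Phi$-divergences with $\Phi''(1)>0$, the $\chi^2$-divergence has the smallest constant, as one sees by letting $\nu$ approach $\mu$. This argument appears in \cite{CIR} and \cite[Theorem 3.3]{Rag}, and is carried to general alphabets by truncation in \cite[Appendix A]{PW}.

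The R\'enyi divergence of order $1<\alpha<\infty$,
\begin{equation}
    D_\alpha(\nu\|\mu):=\frac{1}{\alpha-1}
    \log\ex_\mu\left[\left(\frac{\df\nu}{\df\mu}\right)^{\alpha}\right],
\end{equation}
is not a $\Phi$-divergence. Jin, Esposito and Gastpar \cite[Theorems 1, 3 and 4]{JEG} established three facts about its constant $\eta_\alpha$. The last two concern finite alphabets with $\mu$ and $\mu K$ strictly positive.
\begin{enumerate}
    \item[(i)] The universal bound $\eta_\alpha(\mu,K)\ge\eta_{\chi^2}(\mu,K)$ holds.
    \item[(ii)] Each pair of rows of $K$ gives a closed-form lower bound on $\eta_\alpha(\mu,K)$.
    \item[(iii)] If $\eta_{\chi^2}(\mu,K)<1$, the supremum defining $\eta_2(\mu,K)$ may be restricted to distributions with a zero entry.
\end{enumerate}
Each has its own calculus proof in \cite{JEG}. For (i), $D_\alpha$ is differentiated twice along a segment. The proof of (ii) starts afresh in coordinates, with first and second partial derivatives and repeated use of L'H\^opital's rule. The proof of (iii) forms a Lagrangian, eliminates the multiplier, rules out stationary points with an auxiliary monotone function, and treats the singular point $\nu=\mu$ separately.

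Vandenbroucque, Esposito and Gastpar have since gone further on finite alphabets. They show that $\eta_\alpha$ dominates the Hellinger constant of the same order \cite[Proposition 1]{VEG1} and is nondecreasing in $\alpha\ge1$ \cite[Theorem 1]{VEG2}. Either result yields (i) when combined with the bound for $\Phi$-divergences, which contains the perturbation argument. They also extend (iii) to $2\le\alpha<\infty$ and remove its hypothesis, by way of a first-order condition on extremal distributions \cite[Theorems 3 and 4]{VEG2}.

In this note we give short, self-contained proofs of (i)--(iii). Two observations remove most of the work. First, the expression in (ii) is a ratio of $\chi^2$-divergences, so (ii) is a special case of (i). Second, (iii) needs no analysis of maximizers, because at order $2$ the ratio in \eqref{eq:def} is nondecreasing along \emph{every} ray leaving $\mu$. This comes down to
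\begin{equation}
    1-s+sA^r\le(1-s+sA)^r
    \label{eq:concave}
\end{equation}
for $A>0$ and $r,s\in[0,1]$, which is the concavity of $x\mapsto x^r$. The argument is specific to order $2$ and does not recover the higher orders treated in \cite{VEG2}.

For (i) the gain is smaller. We keep the classical idea of perturbing $\mu$, as \cite{JEG} does, and Example~\ref{ex:local} shows that test distributions must in general approach $\mu$. We shorten the proof by removing the logarithms and the quotient at the outset, so that only one coefficient remains to be compared. The logarithm-free form of the SDPI also appears in \cite[Proposition 1]{VEG2} and \cite{ME}. Convexity arguments akin to \eqref{eq:concave} are used to compare R\'enyi and Hellinger constants in \cite[Proposition 4.7]{HT} and \cite[Lemma 1]{VEG1}; see also \cite[Propositions 3 and 5]{VEG2}. None of these results is assumed below.

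\section{Preliminaries and Notation}

Throughout, $1<\alpha<\infty$, $\mu$ is a probability distribution on a measurable space $\XX$, and $K$ is a Markov kernel from $\XX$ to a measurable space $\YY$. Only distributions $\nu\ll\mu$ enter \eqref{eq:def}, and an empty supremum is zero. A function is \emph{centered} if it has mean zero. Means and $L^2$ norms $\|\cdot\|$ are taken under $\mu$ on $\XX$ and under $\mu K$ on $\YY$.

Let $X\sim\mu$, let $Y$ be the output of $K$ on input $X$, and set
\begin{equation}
    K^*f(Y):=\ex[f(X)\mid Y].
\end{equation}
As a conditional expectation, $K^*$ preserves means and constants, and increases no $L^p$ norm, $1\le p\le\infty$.

If $\df\nu/\df\mu=1+f$, then $\nu K(B)=\ex[(1+f(X))\mathbf 1_B(Y)]$ for every measurable $B$. Conditioning on $Y$ shows that $\df(\nu K)/\df(\mu K)=1+K^*f$. In particular,
\begin{equation}
    \chi^2(\nu\|\mu)=\|f\|^2,\qquad
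    \chi^2(\nu K\|\mu K)=\|K^*f\|^2.
    \label{eq:chi}
\end{equation}
The norm bounds for $K^*$ show that the ratios in \eqref{eq:def} lie in $[0,1]$, for both $\chi^2$ and $D_\alpha$. Finally, exponentiating the definition of $\eta=\eta_\alpha(\mu,K)$ gives
\begin{equation}
    \ex_{\mu K}[(1+K^*f)^\alpha]\le
    \bigl(\ex_\mu[(1+f)^\alpha]\bigr)^{\eta}
    \label{eq:power}
\end{equation}
for every bounded centered $f\ge-1$.

\section{Lower bounds for $\eta_\alpha(\mu,K)$}

We first prove the universal bound and then read off the closed-form one. The theorems carry the same numbers as their counterparts in \cite{JEG}.

\begin{thm}[Universal lower bound]\label{thm:universal}
For $1<\alpha<\infty$ and any pair $(\mu,K)$ on arbitrary alphabets,
\begin{equation}
    \eta_\alpha(\mu,K)\ge\eta_{\chi^2}(\mu,K).
\end{equation}
\end{thm}

\begin{proof}
For a bounded random variable $Z$ with mean zero, the binomial series gives, as $t\downarrow0$,
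\begin{equation*}
    \ex[(1+tZ)^\alpha]=1+\tbinom{\alpha}{2}\ex[Z^2]\,t^2+O(t^3).
\end{equation*}
Let $f$ be bounded and centered, so that $K^*f$ is too. Apply \eqref{eq:power} to $tf$ for small $t>0$. Since $(1+x)^\eta\le1+\eta x$, we get
\begin{equation*}
    1+\tbinom{\alpha}{2}\|K^*f\|^2t^2
    \le1+\eta\tbinom{\alpha}{2}\|f\|^2t^2+O(t^3).
\end{equation*}
As $\binom{\alpha}{2}>0$, it follows that $\|K^*f\|^2\le\eta\|f\|^2$.

This extends to every centered $f\in L^2(\mu)$, because $K^*$ is continuous on $L^2$ and $f$ is the $L^2$ limit of its recentered truncations. By \eqref{eq:chi}, that is the claim.
\end{proof}

The approximation step is unnecessary on a finite alphabet. In general it covers densities in $L^2\setminus L^\alpha$, for which $D_\alpha(\mu+t(\nu-\mu)\|\mu)$ is infinite for all $0<t\le1$.

\begin{cor}
For $1<\alpha<\infty$, every Markov kernel satisfies $\eta_\alpha(K)\ge\eta_{\chi^2}(K)$.
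\end{cor}

\begin{proof}
Theorem~\ref{thm:universal} gives $\eta_\alpha(K)\ge\eta_{\chi^2}(\mu,K)$ for each $\mu$.
\end{proof}

The closed-form bound requires no further expansion.

\begin{thm}[Closed-form lower bound]\label{thm:rows}
Let $1<\alpha<\infty$, let $K$ be an $n\times m$ stochastic matrix with $n\ge2$, and suppose that $\mu$ and $\mu K$ are strictly positive. Then
\begin{equation}
    \eta_\alpha(\mu,K)\ge\max_{i\ne\ell}
    \frac{\mu_i\mu_\ell}{\mu_i+\mu_\ell}
    \sum_{j=1}^m\frac{(K_{ij}-K_{\ell j})^2}{(\mu K)_j}.
    \label{eq:rows}
\end{equation}
\end{thm}

\begin{proof}
Move all the mass of $\ell$ to $i$, that is, take $\nu=\mu+\mu_\ell(\delta_i-\delta_\ell)$. Then
\begin{align*}
    \chi^2(\nu K\|\mu K)&=\mu_\ell^2\sum_{j=1}^m
    \frac{(K_{ij}-K_{\ell j})^2}{(\mu K)_j},\\
    \chi^2(\nu\|\mu)&=\mu_\ell^2\left(\frac1{\mu_i}+\frac1{\mu_\ell}\right).
\end{align*}
Their ratio is the $(i,\ell)$ term of \eqref{eq:rows}. That term is therefore at most $\eta_{\chi^2}(\mu,K)$, and Theorem~\ref{thm:universal} applies.
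\end{proof}

When $n=2$, every difference $\nu-\mu$ is a multiple of $\delta_1-\delta_2$. The $\chi^2$ ratio is then the same for all $\nu\ne\mu$, so the two lower bounds coincide.

One might hope to avoid the limit in Theorem~\ref{thm:universal} by exhibiting a single $\nu$ whose R\'enyi ratio reaches $\eta_{\chi^2}$. The following example, which no proof relies on, shows that such a $\nu$ need not exist.

\begin{exmp}\label{ex:local}
Take $\alpha=11/10$, $\mu=\mathrm{Ber}(1/2)$ and $K=\mathrm{BSC}(\varepsilon)$ with $0<\varepsilon<1/2$. Put $\rho=1-2\varepsilon$. The density of any $\nu\ne\mu$ has values $1\pm\sqrt s$ with $0<s\le1$, and that of $\nu K$ has values $1\pm\rho\sqrt s$. Hence $\eta_{\chi^2}(\mu,K)=\rho^2$. The R\'enyi ratio is $L(\rho^2s)/L(s)$, where
\begin{equation*}
    L=\log(1+u),\qquad u(s)=\sum_{k\ge1}\binom{\alpha}{2k}s^k.
\end{equation*}
All coefficients of $u$ are positive, so for $0<s<1$,
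\begin{align*}
    u(s)&\le u(1)s=(2^{1/10}-1)s<0.08\,s,\\
    su'(s)-u(s)&\ge\tbinom{\alpha}{4}s^2>0.007\,s^2>u(s)^2.
\end{align*}
Thus $sL'=su'/(1+u)>u\ge L$, and $L(s)/s$ is strictly increasing on $(0,1]$. Every R\'enyi ratio is therefore strictly below $\rho^2$. So Theorem~\ref{thm:universal} holds with equality here, and by continuity the supremum is approached only as $\nu\to\mu$.
\end{exmp}

\section{Maximizers for $\eta_2(\mu,K)$}

At order $2$, the identity $e^{D_2}=1+\chi^2$ lets us follow a ray from $\mu$ all the way to the boundary of the simplex. For $\nu\ne\mu$, write
\begin{equation}
    R(\nu):=\frac{D_2(\nu K\|\mu K)}{D_2(\nu\|\mu)}.
\end{equation}

\begin{thm}\label{thm:boundary}
Let $\mu$ be strictly positive on a finite alphabet with at least two symbols, and let $K$ be any Markov kernel. Then
\begin{equation}
    \eta_2(\mu,K)=\max\Bigl\{R(\nu):\prod_j\nu_j=0\Bigr\}.
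    \label{eq:boundary}
\end{equation}
If $0<\eta_2(\mu,K)<1$, every maximizer of $R$ has a zero entry.
\end{thm}

\begin{proof}
Given $\nu\ne\mu$, let $\bar\nu$ be the last point of the simplex on the ray from $\mu$ through $\nu$. Then $\bar\nu$ has a zero entry, and $\nu=\mu+t(\bar\nu-\mu)$ with $0<t\le1$. Put
\begin{equation*}
    A=e^{D_2(\bar\nu\|\mu)}>1,\qquad r=R(\bar\nu)\in[0,1].
\end{equation*}
The input and output $\chi^2$-divergences of $\bar\nu$ are $A-1$ and $A^r-1$. By \eqref{eq:chi}, passing to $\nu$ multiplies both by $t^2$. The concavity inequality \eqref{eq:concave} now gives
\begin{equation}
\begin{aligned}
    e^{D_2(\nu K\|\mu K)}&=1-t^2+t^2A^r\\
    &\le(1-t^2+t^2A)^r=e^{rD_2(\nu\|\mu)}.
\end{aligned}
\label{eq:ray}
\end{equation}
In other words, $R(\nu)\le R(\bar\nu)$.

The boundary of the simplex is compact and avoids $\mu$, so $R$ is continuous there and attains its maximum. This proves \eqref{eq:boundary}. If $\nu$ is a maximizer, then $r=\eta_2(\mu,K)$ and \eqref{eq:ray} is an equality. For $0<r<1$, strict concavity forces $t=1$, that is, $\nu=\bar\nu$.
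\end{proof}

Theorem~\ref{thm:boundary} contains \cite[Theorem 4]{JEG} and is the order-$2$ case of \cite[Theorem 4]{VEG2}. Together with Theorem~\ref{thm:universal}, it also gives \cite[Corollary 5]{JEG}, which expresses $\eta_2$ as the larger of the boundary value and $\eta_{\chi^2}$. By Example~\ref{ex:local}, the analogue of \eqref{eq:boundary} can fail at orders below $2$.

For a binary input, the same inequality identifies which of the two boundary points is optimal.

\begin{cor}
Let $\XX=\{0,1\}$ and $\mu_0=p\in(0,1/2]$. For any Markov kernel $K$,
\begin{equation}
    \eta_2(\mu,K)=R(\delta_0)
    =\log_{1/p}\Bigl(1+\frac{1-p}{p}\,\eta_{\chi^2}(\mu,K)\Bigr).
    \label{eq:binary}
\end{equation}
In particular, if $K$ has rows $(1-\varepsilon,\varepsilon)$ and $(\theta,1-\theta)$, and $q=p(1-\varepsilon)+(1-p)\theta$ lies in $(0,1)$, then
\begin{equation}
    \eta_2(\mu,K)=\log_{1/p}
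    \left(\frac{(1-\varepsilon)^2}{q}+\frac{\varepsilon^2}{1-q}\right).
    \label{eq:matrix}
\end{equation}
\end{cor}

\begin{proof}
Both $\chi^2$-divergences are constant multiples of $(\nu_0-p)^2$. Their ratio is thus always $\eta_{\chi^2}(\mu,K)$, and $R(\nu)$ depends only on $|\nu_0-p|$. As $p\le1/2$, every possible value of $|\nu_0-p|$ occurs on the segment from $\mu$ to $\delta_0$. By \eqref{eq:ray}, $\delta_0$ is therefore a maximizer. Since $\chi^2(\delta_0\|\mu)=(1-p)/p$, we obtain \eqref{eq:binary}. Substituting $\delta_0K=(1-\varepsilon,\varepsilon)$ and $\mu K=(q,1-q)$ into $R(\delta_0)$ gives \eqref{eq:matrix}.
\end{proof}

This agrees with the general binary formula $\max\{R(\delta_0),R(\delta_1)\}$ of \cite[Corollary 6]{JEG}. The two specializations to the BSC stated there need correction. The first keeps $R(\delta_1)$, which is the appropriate term for $p\ge1/2$ rather than $p\le1/2$. The second takes the uniform input to maximize $\eta_2(\mu,\mathrm{BSC}(\varepsilon))$, an error already noted in \cite[footnote 1]{VEG1}. Indeed, at $\varepsilon=\theta=1/4$, Eq.~\eqref{eq:matrix} gives $\log_4(8/5)$ for $p=1/4$, and the smaller value $\log_4(25/16)$ for $p=1/2$.

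\end{document}
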